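# Episodic Memory under Background Activity: Excitatory Networks Need Nearly One Unit per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse associative memories, such as the convergence-zone model of Moll and Miikkulainen, can store many more episodes than they have units when the feature units outside the retrieval cue are silent. This paper analyzes retrieval when each feature unit is also spontaneously active, with a probability that may lie anywhere between zero and a small constant. The episodes are random and have logarithmically many features, and their number $p$ is polynomial in the size of a feature map. With clean cues, about $\sqrt p$ units can be enough. With background activity, every feedforward excitatory network needs $p/\mathrm{polylog}(p)$ units, whatever its depth, real-valued weights, nondecreasing activation functions, and learning rule. So does every recurrent excitatory network of binary units that starts from rest. A single convergence zone meets the bound up to the logarithmic factor. A bound of $p^{1-o(1)}$ units holds for feedforward networks with $o(\log p)$ binary inhibitory units, and for constant-depth binary networks with unlimited inhibition in which each unit reads only $p^{o(1)}$ of its active inputs. For general feedforward networks of subpolynomial precision, a conditional result is obtained: under the non-uniform Strong Exponential Time Hypothesis, for every $\epsilon>0$ there are overlapping episodes that $p^{1-\epsilon}$ units cannot complete from all identifying cues.

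## 1 Introduction

Human episodic memory holds a very large number of experiences, and a fragment of an experience is often enough to bring back the rest. The usual explanation for this capacity is that memories reside in synapses. A network of $N$ units has room for $N^2$ connections, and if the patterns are sparse, a Hebbian rule can store nearly that many of them (Willshaw et al. 1969; Palm 1980; Gripon et al. 2016).

Moll and Miikkulainen (1997) developed this idea into a model of the hippocampal system. An episode is a set of active units on perceptual feature maps, tied together by a small binding layer. They showed that the capacity can exceed the number of all units in the model. Their analysis assumes that every active cue unit is valid and that stored episodes hardly overlap. They suggested that progressive recall might help with invalid cues, and left greater overlap for future work. Damasio's (1989) proposal, on which the model is based, offers another possible remedy: a hierarchy of convergence zones.

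Behind these suggestions is a general question. Can some architecture keep the number of episodes far above the number of units once the assumptions are relaxed? Counting arguments cannot give a negative answer, because the synapses have enough room for the information. A limit on what the units can *retrieve* is needed.

This paper derives such limits. The main setting keeps the random episodes of the convergence-zone model and adds background activity to the feature maps. For polynomially many episodes with logarithmically many features, and background levels up to a small constant, the analysis shows that:

1. Every feedforward excitatory network needs $p/\mathrm{polylog}(p)$ units to retrieve $p$ episodes. The same holds for recurrent excitatory networks of binary units that start from rest, however long they run. A single convergence zone with $O(p)$ units is therefore optimal among these networks up to logarithmic factors.
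2. Still $p^{1-o(1)}$ units are needed if a feedforward network has $o(\log p)$ binary inhibitory units. This is also true with any amount of inhibition, if the depth is constant and each unit is binary and reads only $p^{o(1)}$ of its active inputs.

These results are unconditional, and they allow the network to be designed with full knowledge of the episodes. The feedforward bounds also carry over to valid cues of heavily overlapping episodes. For that problem, a conditional bound is in addition derived for all feedforward networks of subpolynomial precision.

The main new step is lemma 3. It extends Razborov's (1985) approximation method so that a weighted sum of any number of inputs is handled in one step, at a cost only polylogarithmic in that number. This is what turns a bound on connections into a bound on units.

## 2 Outline of the Model

The input layer is a set $V$ of $M$ binary feature units, and an input is identified with the set of active units. Episode $\mu\in\{1,\dots,p\}$ consists of a *cue* $x_\mu\subseteq V$ of at most $c$ features and a *target* $v_\mu$. In the convergence-zone model, $V$ consists of $c$ maps of $f$ units each, and the target is one of $f$ units on a further map. For *random episodes*, one unit is drawn uniformly from each of these $c+1$ maps, independently for all maps and episodes.

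A network has $N$ units in addition to the input layer, including one binary output unit for each possible target. Nothing is assumed about how its wiring and weights were obtained. Three kinds of networks are considered.

**Feedforward excitatory networks.** The units are ordered, and unit $j$ has the activity

$$z_j=\varphi_j\Big(\sum_i w_{ji}z_i\Big),\tag{1}$$

where $i$ ranges over the feature units and the earlier units. The functions $\varphi_j:\mathbb R\to\mathbb R$ are nondecreasing and otherwise arbitrary. Up to $B$ units with values in $\{0,1\}$ are designated as *control units*. The weights leaving a control unit may have either sign, and all other weights are nonnegative. Control units can thus provide inhibition, for instance by adjusting thresholds throughout the network.

**Settling networks.** The units obey equation 1 and have values in $\{0,1\}$. All weights are nonnegative, and the connections may form cycles. The units start at 0 and are updated in parallel while the input is held fixed. Activity can only grow, so it reaches a fixed point, which is the response of the network. Here a control unit is simply a unit designated for observation.

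**$\theta$-limited networks.** The network is feedforward with depth $T$, and its units are binary. Each unit has an ordered list of inputs, of any length. Its activity is an arbitrary function of the identities of the first $\theta$ active inputs on the list, or of all the active ones if there are fewer. This class includes units that count their inputs up to a threshold of at most $\theta$. It also includes units with arbitrary excitatory and inhibitory weights and dendritic nonlinearities, as long as they receive at most $\theta$ active inputs at a time.

Any other recurrent network that runs for $T$ steps can be unrolled, with each unit counted $T$ times.

## 3 Probabilistic Formulation

A random set has *density* $\delta$ if it contains each unit of $V$ independently with probability $\delta$. In a retrieval trial at level $\delta$, an episode $\mu$ is chosen uniformly, a background $Y$ of density $\delta$ is chosen independently, and the network receives $x_\mu\cup Y$. The trial succeeds if $v_\mu$ is the only active output. The network *retrieves at level* $\delta$ if the probability of success is at least $0.9$. It *tolerates background* $\delta$ if it retrieves at every level in $[0,\delta]$.

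The general bounds depend on the episodes only through $p$, $c$, and two further parameters:

- the *overlap*, an integer $a\ge1$ such that the cues of any two episodes share at most $a$ features;
- the *load*, a number $D$ such that each feature belongs to at most $D$ cues.

A subset of $V$ is called *small* if it has at most $a$ elements. There are at most $(M+1)^a$ small sets, and a set that is not small lies in at most one cue. The case $a=1$ corresponds to the assumption of Moll and Miikkulainen.

The quantity to be bounded is the probability that adding the cue to the background changes the state of a binary readout unit. If this probability is close to zero, the network cannot report even one bit about the episode.

## 4 Upper Bound for the Capacity of Excitatory Networks

The analysis has three steps: (1) each unit is approximated by a function that responds only to small sets of features; (2) each approximation is shown to underestimate the response to only a few episodes; and (3) the approximations are combined across the network. The control units are taken into account at the end.

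In sections 4.1–4.3, $Y$ has density $\gamma\in(0,\frac12]$, and the parameters satisfy

$$\ell=\lceil(a+2)\ln(N+M)\rceil,\qquad \eta=e^{-\ell},\qquad R=24\ell c^a,\qquad \kappa\ge 2aR/\gamma.\tag{2}$$

In particular $\eta\le\frac18$ and $N(M+1)^a\eta\le\frac12$. It will be useful to write

$$Y=Z_1\cup\dots\cup Z_R,$$

where the *pieces* $Z_r$ are independent and have density $\rho=1-(1-\gamma)^{1/R}$. Note that $\rho\ge\gamma/R\ge 2a/\kappa$.

### 4.1 Approximating a response

A real function $h$ on the subsets of $V$ is *monotone* if $z\subseteq z'$ implies $h(z)\le h(z')$. For another such function $G$, let us say that

- $G$ is *simple* if $G(z)=\max\{G(K):K\subseteq z,\ K\text{ small}\}$ for all $z$;
- $G$ is *stable* if $\mathrm P(G(K\cup Y)=G(K))\ge\eta$ for every small $K$;
- $G$ *covers* $h$ if $\mathrm P(h(K\cup Y)\le G(K))\ge\eta$ for every small $K$.

Simple functions are monotone. The activity of a feature unit is simple and stable.

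**Lemma 1.** *Every monotone $h$ is covered by a simple, stable $G$ such that $\mathrm P(G(Y)>h(Y))\le(M+1)^a\eta$.*

*Proof.* Start with $H=h$, and go through the finitely many values $\tau$ of $h$ in decreasing order. As long as some small $K$ satisfies

$$H(K)<\tau\quad\text{and}\quad \mathrm P(H(K\cup Y)<\tau)<\eta,$$

replace $H(z)$ by $\max(H(z),\tau)$ for all $z\supseteq K$. The function $H$ remains monotone, and its values remain among those of $h$.

Because $\tau$ decreases, each $K$ is used at most once. A replacement changes $H(Y)$ only if $K\subseteq Y$ and $H(K\cup Y)<\tau$, which has probability less than $\eta$. Hence at the end $\mathrm P(H(Y)\ne h(Y))\le(M+1)^a\eta$.

Replacements made at values below $\tau$ do not change the set $\{z:H(z)<\tau\}$. The final $H$ therefore satisfies $\mathrm P(H(K\cup Y)<\tau)\ge\eta$ whenever $K$ is small and $H(K)<\tau$. Taking $\tau$ to be the next value above $H(K)$ gives

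$$\mathrm P(H(K\cup Y)=H(K))\ge\eta.\tag{3}$$

If there is no such value, equation 3 holds trivially.

Let $G(z)$ be the maximum of $H(K)$ over the small $K\subseteq z$. Then $G$ is simple, it equals $H$ on small sets, and both $G\le H$ and $h\le H$. By equation 3, $G$ is stable and covers $h$. The error bound follows from $G\le H$. $\square$

### 4.2 Number of episodes lost at one unit

The following standard second-moment estimate is proved in appendix A.2.

**Lemma 2.** *Let $(J_\mu)_{\mu\in L}$ be a nonempty family of nonempty small sets. Suppose that each nonempty set $I$ is contained in $J_\mu$ for at most a fraction $\kappa^{-|I|}$ of the indices $\mu$. Then a piece $Z_r$ contains some $J_\mu$ with probability at least $\frac12$.*

The next lemma is the core of the analysis. If a unit responds strongly to many cues, then many pieces of the background give it part of that response. These parts could fail to add up only by arriving through the same inputs. However, a stable input reacts to very few pieces.

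**Lemma 3.** *Let $h=\varphi(\sum_i w_iG_i)$, where $\varphi$ is nondecreasing, $w_i\ge0$, and the $G_i$ are at most $N+M$ simple, stable functions. Let $G$ be a simple function that covers $h$. Then $h(x_\mu)>G(x_\mu)$ for at most $\kappa^{2a}$ episodes.*

*Proof.* Write $S=\sum_iw_iG_i$. Let $L$ be the set of episodes with $h(x_\mu)>G(x_\mu)$, and suppose that $|L|>\kappa^{2a}$.

*Choosing a common part.* Let $L_K=\{\mu\in L:K\subseteq x_\mu\}$. Among the sets of size at most $2a$, choose $K$ to maximize $\kappa^{|K|}|L_K|$. The empty set gives a value above $\kappa^{2a}$, whereas a set that is not small has $|L_K|\le1$. Thus $K$ is small and $L_K$ is nonempty. By maximality,

$$|L_{K\cup I}|\le\kappa^{-|I|}|L_K|\qquad\text{for every small } I \text{ disjoint from } K.\tag{4}$$

Let $\tau$ be the minimum of $S(x_\mu)$ over $L_K$. At an episode where the minimum is attained, $\varphi(\tau)=h(x_\mu)>G(x_\mu)\ge G(K)$. Since $G$ covers $h$, it follows that

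$$\mathrm P(S(K\cup Y)<\tau)\ge\eta.\tag{5}$$

In particular, $\Delta=\tau-S(K)$ is positive.

*Many pieces raise the sum.* Let $\mu\in L_K$. Each $G_i$ is simple, so

$$G_i(x_\mu)-G_i(K)\le\sum_J\big(G_i(K\cup J)-G_i(K)\big),$$

where $J$ ranges over the nonempty small subsets of $x_\mu\setminus K$. There are at most $c^a$ of these. Multiplying by $w_i$ and summing over $i$ shows that one of them, $J_\mu$, satisfies

$$S(K\cup J_\mu)-S(K)\ge\Delta/c^a.$$

By equation 4, lemma 2 applies to the family $(J_\mu)_{\mu\in L_K}$. The pieces are independent. By Hoeffding's bound, except with probability $e^{-R/8}\le\eta^3$, at least $R/4$ of them contain some $J_\mu$. In that case

$$\sum_{r=1}^R\big(S(K\cup Z_r)-S(K)\big)\ge\frac R4\cdot\frac{\Delta}{c^a}=6\ell\Delta.\tag{6}$$

*Few pieces raise any one input.* Let $q_i=\mathrm P(G_i(K\cup Z_r)>G_i(K))$. If any piece raises $G_i$, so does $Y$. Stability therefore gives $(1-q_i)^R\ge\eta$, and hence $Rq_i\le\ell$. By the Chernoff bound, except with probability $(N+M)2^{-6\ell}\le\eta^3$, no $G_i$ is raised by more than $6\ell$ pieces. Each of these increases is at most $G_i(K\cup Y)-G_i(K)$. Multiplying by $w_i$ and summing,

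$$\sum_{r=1}^R\big(S(K\cup Z_r)-S(K)\big)\le6\ell\,\big(S(K\cup Y)-S(K)\big).\tag{7}$$

Equations 6 and 7 together imply $S(K\cup Y)\ge\tau$. Thus $\mathrm P(S(K\cup Y)<\tau)\le2\eta^3<\eta$, contradicting equation 5. $\square$

The approximating functions themselves respond to few episodes.

**Lemma 4.** *If $G$ is simple and stable, then $G(x_\mu)>G(\emptyset)$ for at most $D\kappa^a$ episodes.*

*Proof.* Each such cue contains a nonempty small $J_\mu$ with $G(J_\mu)>G(\emptyset)$. A nonempty set lies in at most $D$ cues, so if there are more than $D\kappa^a$ such episodes, lemma 2 applies. Then $\mathrm P(G(Y)=G(\emptyset))\le2^{-R}<\eta$, contradicting stability. $\square$

### 4.3 Approximating the network

**Lemma 5.** *Consider a feedforward network obeying equation 1 with only nonnegative weights, or a settling network. Let $g_j(z)$ be the response of unit $j$ to the input $z$. There are simple, stable functions $G_j$ such that*

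*(a) with probability at least $\frac12$, $G_j(Y)\le g_j(Y)$ for all $j$;*

*(b) for all but $N\kappa^{2a}$ episodes, $g_j(x_\mu)\le G_j(x_\mu)$ for all $j$.*

*Proof.* Settling networks are treated in appendix A.3. In the feedforward case, let $G_i=g_i$ for the feature units. For each further unit in order, put $h_j=\varphi_j(\sum_iw_{ji}G_i)$ and obtain $G_j$ from lemma 1.

With probability at least $1-N(M+1)^a\eta\ge\frac12$, all units have $G_j(Y)\le h_j(Y)$. Claim (a) then follows by induction on $j$, because equation 1 is monotone in its inputs. By lemma 3, all but $N\kappa^{2a}$ episodes have $h_j(x_\mu)\le G_j(x_\mu)$ for every $j$. Claim (b) follows by the same induction. $\square$

### 4.4 Obtaining the bound

Let $\sigma(z)\in\{0,1\}^B$ be the state of the control units on the input $z$. A readout unit can be included by designating it as a control unit.

**Theorem 1.** *Consider a feedforward excitatory or settling network with $N$ units, $B\ge1$ of which are control units. Let the episodes have overlap $a$ and load $D$, and let $0<\epsilon<1$ and $0\le\delta_0<\delta_0+\delta\le\frac12$. Then at some background level in $[\delta_0,\delta_0+\delta]$,*

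$$\mathrm P\big(\sigma(x_\mu\cup Y)\ne\sigma(Y)\big)\le\epsilon+\frac{N\kappa^{2a}+BD\kappa^a}{p},\qquad\text{where }\ \kappa=\frac{192\,a\,\ell\,c^a\,2^B}{\epsilon\,\delta}.\tag{8}$$

*Proof.* *Choosing the level.* Let $z\subseteq z'$. At the first control unit where $\sigma(z)$ and $\sigma(z')$ differ, the state is 0 for $z$ and 1 for $z'$, because up to that unit all negative weights carry the same signals in both cases. Thus $\sigma$ is nondecreasing in lexicographic order, and it changes fewer than $2^B$ times along any increasing sequence of inputs.

Put $Q=\lceil2^{B+1}/\epsilon\rceil$ and $\delta_i=\delta_0+i\delta/Q$. Construct sets $Y_0\subseteq\dots\subseteq Y_Q$ with densities $\delta_i$ by letting $Y_{i+1}=Y_i\cup Y_i'$, where $Y_i'$ is independent of $Y_i$ and has density

$$\gamma_i=\frac{\delta/Q}{1-\delta_i}\in\Big[\frac\delta Q,\frac12\Big].$$

For some $i$,

$$\mathrm P\big(\sigma(Y_i\cup Y_i')\ne\sigma(Y_i)\big)\le2^B/Q\le\epsilon/2.\tag{9}$$

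The required level is $\delta_i$. The lemmas will be used with $Y_i'$ in the role of $Y$. Since $Q\le2^{B+2}/\epsilon$, the stated $\kappa$ satisfies equation 2.

*Freezing the inhibition.* Fix a value $y$ of $Y_i$, and hold the features in $y$ active. In the feedforward case, also replace the signals sent by the control units with the constants $\sigma(y)$. These constants can be absorbed into the functions $\varphi_j$, which leaves a network with only nonnegative weights. Let $g_j(z)$ be the value that its unit $j$ computes on the additional input $z$.

The original and the frozen network agree up to and including the first control unit that departs from its state in $\sigma(y)$. Hence

$$\sigma(y\cup z)=\sigma(y)\iff g_k(z)=g_k(\emptyset)\text{ for every control unit }k.\tag{10}$$

For settling networks, equation 10 is immediate.

*Applying the approximation.* Take the functions $G_j$ of lemma 5 for the frozen network. Call $y$ *bad* if $G_k(\emptyset)>g_k(\emptyset)$ for some control unit $k$. For a bad $y$, with probability at least $\frac12$,

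$$g_k(Y_i')\ge G_k(Y_i')\ge G_k(\emptyset)>g_k(\emptyset).$$

By equations 9 and 10, $Y_i$ is bad with probability at most $\epsilon$.

If $y$ is not bad, lemmas 4 and 5 show that all but $N\kappa^{2a}+BD\kappa^a$ episodes satisfy

$$g_k(\emptyset)\le g_k(x_\mu)\le G_k(x_\mu)=G_k(\emptyset)\le g_k(\emptyset)$$

for every control unit $k$. By equation 10, these episodes leave $\sigma$ unchanged. $\square$

The number of connections does not appear in equation 8. Also, since $\delta_0$ is arbitrary, the theorem applies to networks that are only meant to work within a narrow range of background levels.

## 5 The Effect of Unlimited Inhibition

Theorem 1 weakens exponentially with the number of inhibitory units. For $\theta$-limited networks a bound of the same form holds with any amount of inhibition, and at every single background level. The argument adapts a method of Rossman (2008) and Li et al. (2017).

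Let $F_j(z)$ be the list of active inputs that unit $j$ reads on the input $z$. Call a nonempty set $J\subseteq V$ *essential* for $j$ at $y$ if the function $z\mapsto F_j((y\setminus J)\cup z)$, defined for $z\subseteq J$, depends on every element of $J$. In this section,

$$\kappa=4^a\big(C\theta\ln(N+M)\big)^{2T+1}/\delta,\tag{11}$$

where $C$ is a sufficiently large absolute constant. The following lemma is proved in appendix A.4.

**Lemma 6.** *Let $Y$ have density $\delta\in(0,\frac12]$, and let $1\le k\le2a$. For each unit, the expected number of essential sets at $Y$ with at most $k$ elements is at most $\kappa^k$.*

**Theorem 2.** *Consider a $\theta$-limited network with $N$ units and depth $T$, and episodes with overlap $a$ and load $D$. For every unit $o$ and every level $\delta\in(0,\frac12]$,*

$$\mathrm P\big(o(x_\mu\cup Y)\ne o(Y)\big)\le\frac{N\kappa^{2a}+D\kappa^a}{p}.\tag{12}$$

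*Proof.* Fix $Y=y$ and an episode $\mu$. Consider the inputs $y\cup z$ with $z\subseteq x_\mu\setminus y$, and regard all quantities as functions of $z$.

*Case 1: some $F_j$ depends on more than $a$ features.* Take the first such $j$. Each input of this unit depends on at most $a$ features. Let $F_j^r$ be the list obtained when only the first $r$ inputs of the unit are considered. It is determined by $F_j^{r-1}$ and the $r$th input, and it is also determined by $F_j$.

For the first $r$ at which $F_j^r$ depends on more than $a$ features, the set $J$ of these features has $a<|J|\le2a$. Since $F_j^r$ depends on nothing outside $J$, it still depends on all of $J$ when $z$ is restricted to subsets of $J$. So does $F_j$, and $J$ is essential for $j$ at $y$. The set $J$ lies in only one cue. By lemma 6, the expected number of episodes in this case is at most $N\kappa^{2a}$.

*Case 2: every $F_j$ depends on at most $a$ features.* If $o(x_\mu\cup y)\ne o(y)$, then the features on which $F_o$ depends form a nonempty small set, which is essential for $o$ at $y$. This set lies in at most $D$ cues. By lemma 6, the expected number of such episodes is at most $D\kappa^a$. $\square$

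## 6 Example: Random Episodes and the Convergence Zone

The two bounds can now be applied to the episodes of the convergence-zone model, and compared with what that architecture achieves.

**Theorem 3.** *Fix $b\ge1$ and put $a=\lfloor b\rfloor$. Consider $p$ random episodes, where*

$$f\le p\le f^b,\qquad c=\lceil(b+2)\log_2f\rceil,\qquad f^{-1/(3a)}\le\delta\le\tfrac1{12}.$$

*The following hold with probability tending to 1 as $f\to\infty$. The implied constants depend only on $b$.*

*(i) If $p\le f^2/4$, an excitatory network of $f$ units retrieves at level 0.*

*(ii) A convergence-zone memory with at most $f+96\delta p$ units tolerates background $\delta$.*

*(iii) Every settling network, and every feedforward excitatory network with $B=o(\log f)$ control units, that tolerates background $\delta$ has*

$$N\ \ge\ \frac{p\,\delta^{2a}}{4^{aB}(\log f)^{O(1)}},$$

*where $B=0$ for settling networks.*

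*(iv) If $(\theta\log f)^T=f^{o(1)}$, every $\theta$-limited network of depth $T$ that retrieves at level $\delta$ has*

$$N\ \ge\ \frac{p\,\delta^{2a}}{(\theta\log f)^{O(T)}}.$$

*Proof.* (i) This is the network of Willshaw et al. (1969). Connect each output unit to all cue features that were stored with it, and give it the threshold $c$. The correct output always fires. With probability tending to 1, each target occurs in at most $f/2$ episodes. Given such targets, each incorrect output fires with probability at most $2^{-c}$. The expected error rate is thus at most $f2^{-c}=o(1)$, and Markov's inequality gives the claim.

(ii) Let $s=\lfloor1/(12\delta)\rfloor$. Place the episodes, as they arrive, into the cells of successive $s\times s$ arrays. Assign one binding unit to each row and each column, so that every episode has a binding pattern of two units. Since $s^2\le p$ and $s\ge1/(24\delta)$, the number of binding units is $2s\lceil p/s^2\rceil\le96\delta p$.

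An episode is stored in one presentation, by setting to 1 the weights between its two binding units and its cue and target features. Binding units have threshold $c$, and outputs have threshold 2. In a trial, the two correct binding units and the correct output always fire.

Any other binding unit is connected to at most $cs$ cue features, which are independent of $x_\mu$. It fires with probability at most

$$\binom{cs}{c}\Big(\delta+\frac1f\Big)^c\le(2es\delta)^c\le2^{-c}.$$

If no such unit fires, an incorrect output can reach its threshold only when another episode in the row of $\mu$ has the same target as another episode in its column. This has probability at most $s^2/f$.

The probability of these two kinds of failure is at most $96\delta p\,2^{-c}+s^2/f=o(1)$. For fixed episodes, neither becomes more likely at a lower background level. Markov's inequality again gives the claim.

(iii), (iv) Discard every episode whose cue shares more than $a$ features with another cue. An episode is discarded with probability at most $p(c/f)^{a+1}=o(1)$. With probability tending to 1, therefore, $(1-o(1))p$ episodes remain. They have overlap $a$ and, by the Chernoff bound, load $D=O(p/f+\log f)$. Moreover, a fixed set $U$ of $\lfloor f/2\rfloor$ outputs contains the targets of a fraction $\frac12+o(1)$ of them. On these episodes the network succeeds with probability at least $0.9-o(1)$.

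Add a readout unit $o$ that fires when some output in $U$ fires. In a successful trial, $o(x_\mu\cup Y)$ indicates whether $v_\mu\in U$. On the other hand, $o(Y)$ is independent of $\mu$, so it indicates this correctly with probability $\frac12+o(1)$. Hence, at every level at which the network retrieves,

$$\mathrm P\big(o(x_\mu\cup Y)\ne o(Y)\big)\ge0.4-o(1).$$

It may be assumed that $N\le p$. Apply theorem 1 with $\delta_0=0$, $\epsilon=0.1$, and $o$ as an additional control unit, or apply theorem 2 with depth $T+1$. The respective values of $\kappa$ are $O(2^B(\log f)^{a+1}/\delta)$ and $(\theta\log f)^{O(T)}/\delta$. In both cases $\kappa^a\le f^{1/3+o(1)}$, so the term containing $D$ tends to zero. It follows that $N+1\ge p/(4\kappa^{2a})$ for large $f$. $\square$

As an illustration, let $p=\lfloor f^2/4\rfloor$. With clean cues, $f$ units are enough. If up to one percent of the feature units may be active at random, the same episodes require $f^2/\mathrm{polylog}(f)$ excitatory units. By part (ii), the input still identifies the episode, so the loss is entirely a matter of retrieval.

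## 7 Pattern Overlap

Let us now return to cues in which every active feature is valid, and allow the episodes to overlap heavily. A partial cue is *identifying* if it is contained in exactly one episode.

### 7.1 Variations on a prototype

Let there be one two-valued map for each element of $V$, with a usual and an unusual value. Episode $\mu$ has the unusual value exactly on $x_\mu$, where the sets $x_\mu$ have size $c$, overlap $a$, and load $D$. The cue shows the usual values outside $x_\mu\cup Y$ and leaves the other maps silent. This cue is valid. It is identifying with probability at least $1-p\delta^{c-a}$, because another episode $\mu'$ contains it only if $x_{\mu'}\subseteq x_\mu\cup Y$.

The network now sees the complement of $x_\mu\cup Y$. Replacing every activity $z_j$ by $1-z_j$ turns equation 1 into an equation of the same form with the same weights. Theorem 1 therefore holds for feedforward networks on this task as well. Theorem 2 also holds, with $M$ more units and one more layer to complement the input.

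### 7.2 General networks

For overlapping episodes, the restrictions on inhibition can be exchanged for an assumption from complexity theory. A *general network* is a feedforward network obeying equation 1, with weights of either sign and activation functions that need not be monotone. It has *subpolynomial precision* if its weights and activities are integers of $p^{o(1)}$ bits and its activation functions have Boolean circuits of size $p^{o(1)}$.

The non-uniform Strong Exponential Time Hypothesis states that for every $\epsilon'>0$ there is a $k$ such that $k$-SAT on $n$ variables has no Boolean circuits of size $O(2^{(1-\epsilon')n})$ (see Impagliazzo and Paturi 2001; Gajulapalli et al. 2026).

Let $\mathcal E(k,\nu)$ have one episode for each $\alpha\in\{0,1\}^\nu$, so that $p=2^\nu$. There is a two-valued map for each of the $t\le(2\nu)^k$ nonempty clauses of at most $k$ literals on $\nu$ variables. Episode $\alpha$ consists of the truth values of these clauses under $\alpha$. In particular, $\alpha$ can be read from the clauses with one literal.

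**Theorem 4.** *Assume the non-uniform Strong Exponential Time Hypothesis. For every $\epsilon\in(0,1)$ there is a $k$ such that no family of general networks of subpolynomial precision with at most $p^{1-\epsilon}$ units completes every identifying cue of $\mathcal E(k,\nu)$ for all large $\nu$.*

*Proof.* Suppose that for some $\epsilon$ such a family exists for every $k$. By appendix A.5, there is an $r$ depending only on $\epsilon$ such that a batch of at least $p^r$ cues can be processed by a Boolean circuit with

$$p^{(1-\epsilon)(1+\epsilon/2)+o(1)}\le p^{1-\epsilon/2+o(1)}$$

gates per cue. Choose $\beta\in(0,\epsilon/4]$, also depending only on $\epsilon$, so that there are at most $p^{\epsilon/4}$ ways to assign values to at most $\beta\nu$ of the $\nu$ variables.

Given a $k$-CNF formula on $n$ variables, put $\nu=\lfloor n/(r+1)\rfloor$. Write an assignment as $(\alpha,\omega)$ with $\alpha\in\{0,1\}^\nu$. For each $\omega$, let $A_\omega$ be the set of $\alpha$ for which $(\alpha,\omega)$ satisfies the formula. Substituting $\omega$ leaves a set of clauses on $\alpha$. If one of them is empty, then $A_\omega$ is empty. Otherwise, form the cue that gives all of them the value true. The episodes containing this cue are exactly those in $A_\omega$. Candidates for a member of $A_\omega$ are generated in two ways.

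*Large sets.* There are at most $2^t$ possible nonempty sets $A_\omega$. A random sample of $\lceil tp^{1-\beta}\rceil$ episodes misses a given set of size above $p^\beta$ with probability at most $e^{-t}$. Hence some fixed sample meets all such sets. Use its members as candidates.

*Small sets.* Suppose that $1\le|A_\omega|\le p^\beta$. As long as several members remain, fix a variable on which they disagree to its less common value, breaking ties arbitrarily. After at most $\beta\nu$ steps, exactly one member remains. Thus one of at most $p^{\epsilon/4}$ extensions of the cue by one-literal features is identifying. Run the network on all these extensions, and use its outputs as candidates.

Check every candidate against the formula. A satisfying assignment is found if and only if one exists. There are $2^{n-\nu}\ge p^r$ values of $\omega$, so the batch is large enough. The total circuit size is

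$$2^{n-\nu+o(n)}\big(p^{1-\beta}+p^{\epsilon/4}p^{1-\epsilon/2}\big)\le2^{n-\beta n/(r+1)+o(n)}.$$

The constant $\beta/(r+1)$ does not depend on $k$, which contradicts the hypothesis. $\square$

## 8 Discussion

### 8.1 Hierarchies and progressive recall

An excitatory hierarchy of convergence zones is a feedforward excitatory network. Progressive recall with fixed thresholds, in which activity accumulates from rest, takes place in a settling network. At a constant background level, theorem 3 shows that neither improves on a single convergence zone by more than a polylogarithmic factor.

The bounds concern the number of units, and do not say that any one unit is selective for one episode. They do show that, in these networks, distributed codes save little over giving each episode a unit of its own.

### 8.2 Scope of the bounds

Three routes to a higher capacity remain. First, the input can be made very clean. By theorem 3, the number of episodes per binding unit can grow as $1/\delta$, and a polynomial advantage requires a polynomially small background level. Second, a network can search serially, since for general recurrent dynamics the bounds apply to the product of units and time steps.

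Third, a network can combine sums over many active inputs with precise inhibition. Theorems 1 and 2 do not cover this case, which includes exact winner-take-all competition between large sums. An exact count of the active features, delivered as inhibition, lets a network compute the complement of every feature. From there it can imitate any threshold network with excitatory connections alone. Theorem 4 does cover such networks, but it is conditional and concerns particular overlapping episodes rather than random ones.

The results are asymptotic. The logarithmic factors are too large to give numerical limits for networks of hippocampal size.

## 9 Related Work

### 9.1 Capacity of associative memories

Nearly quadratic capacities are well established for sparse patterns with valid or lightly corrupted cues (Willshaw et al. 1969; Palm 1980; Gripon et al. 2016). Larger capacities are possible with higher-order synapses (Löwe and Vermet 2026); in equation 1, each such synapse would be a unit. Limits derived by counting (Baum and Haussler 1989) bound the number of weights. They allow roughly $\sqrt p$ units, which is attainable when only the stored inputs themselves have to be recognized (Vershynin 2020).

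The difficulty that distributed codes have with simultaneous inputs is known as the superposition catastrophe (von der Malsburg 1981). Bowers et al. (2014) found in simulations that networks respond to it by developing highly selective units. Theorem 3 gives a quantitative form of this difficulty that holds for every learning rule.

### 9.2 Monotone circuits

Section 4 builds on the approximation method of Razborov (1985). Closure with respect to a random background, and the use of two background densities, are due to Rossman (2014; see also Cavalar et al. 2022). The choice of $K$ in lemma 3 is the spread-family argument used for sunflowers (Alweiss et al. 2021). Controlling negations along a chain of inputs goes back to Markov (1958) and was combined with approximation by Amano and Maruoka (2005). Nakayama and Maruoka (1995) related the method to circuits with loops.

Earlier versions of the method handle real-valued gates with two inputs (Pudlák 1997; Haken and Cook 1999) and AND and OR gates with many inputs (Jukna 1999). Expanding a weighted sum into two-input gates costs one gate per connection, so this route yields only the square root of the bound obtained here. Mikulincer and Reichman (2022) used a simulation by Boolean circuits to prove exponential lower bounds for monotone threshold networks. They also proved a linear bound for totally ordered real-valued data, but that argument needs a long increasing chain of inputs, which $M$ binary features cannot supply beyond length $M+1$.

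Theorem 1 gives nearly exact gate counts for explicit functions as well. Fix $a$, let $f$ be a large prime, and let the cues be the graphs of the $p=f^{a+1}$ polynomials of degree at most $a$ modulo $f$, evaluated at $c=\lceil\log_2(10p)\rceil$ points. The overlap is $a$ and the load is $p/f$. A background of density at most $\frac12$ contains a cue with probability at most $0.1$. By theorem 1, deciding whether the input contains a cue takes $p/\mathrm{polylog}(p)$ monotone threshold gates, while $p+1$ gates suffice.

### 9.3 Bounded depth and conditional bounds

The method of section 5 was developed for subgraph detection (Rossman 2008; Amano 2010; Li et al. 2017). Here it is applied to a fixed list of episodes on which the network may depend. Section 7.2 uses the variable-splitting reduction of Williams (2005). Gajulapalli et al. (2026) showed that the non-uniform hypothesis gives query-time bounds for orthogonal-vector search, even for batches of queries and with unlimited preprocessing. Theorem 4 combines that idea with batch evaluation of networks and with identifying cues, so that the conclusion concerns the number of units.

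## 10 Future Work

Two questions remain open. The first is the exact dependence on the background level. For $b<2$, the number of episodes per binding unit can be of order $1/\delta$, while the number per unit is at most of order $1/\delta^2$ up to logarithmic factors. The second is whether networks with dense summation and precise inhibition can retrieve *random* episodes from a constant background with $p^{1-\epsilon}$ units. A positive answer would identify a computational advantage of balanced excitation and inhibition.

## 11 Conclusion

The capacity of a sparse memory can approach its number of synapses when the cues are clean. In the excitatory and $\theta$-limited networks analyzed here, a constant level of background activity reduces the capacity to about the number of units. No learning rule avoids this loss, and a single convergence zone with one-shot binary storage is nearly optimal. Heavy overlap between episodes imposes the same limit on the feedforward versions of these networks and, under a standard hypothesis, on general feedforward networks of subpolynomial precision.

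## A Background and Proofs

### A.1 Results used

*Binomial tails.* If $X$ is binomial and $u\ge6\,\mathrm E(X)$, then $\mathrm P(X\ge u)\le2^{-u}$ (Chernoff). If $X$ counts the successes in $R$ independent trials, each with probability at least $\frac12$, then $\mathrm P(X<R/4)\le e^{-R/8}$ (Hoeffding).

*Random restrictions* (Håstad 2014; Rossman 2019; see also Harsha et al. 2023). Let a Boolean function be computed by a circuit of size $s\ge2$ with $d$ layers of unbounded fan-in AND and OR gates, negations being free. Independently leave each variable free with probability $q$, and otherwise give it a uniformly random value. The restricted function then requires a decision tree of depth at least $h$ with probability at most $(q\,(C_0\ln s)^d)^h$, where $C_0$ is an absolute constant.

*Rectangular matrix multiplication* (Lotti and Romani 1983). For every $\zeta>0$ there are integers $r\ge1$ and $u\ge2$ such that a $u\times u$ matrix can be multiplied by a $u\times u^r$ matrix with a bilinear algorithm over the rationals that uses at most $u^{r+1+\zeta}$ multiplications.

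### A.2 Proof of lemma 2

Let $W$ be the average over $\mu\in L$ of $\rho^{-|J_\mu|}\mathbf 1[J_\mu\subseteq Z_r]$. Then $\mathrm E(W)=1$, and

$$\mathrm E(W^2)=\frac1{|L|^2}\sum_{\mu,\mu'}\rho^{-|J_\mu\cap J_{\mu'}|}\le\frac1{|L|}\sum_\mu\sum_{I\subseteq J_\mu}(\rho\kappa)^{-|I|}\le\Big(1+\frac1{2a}\Big)^a<2.$$

By the Cauchy–Schwarz inequality, $\mathrm P(W>0)\ge\mathrm E(W)^2/\mathrm E(W^2)>\frac12$. $\square$

### A.3 Lemma 5 for settling networks

Let $G_i=g_i$ for the feature units, and start with $G_j=0$ for the other units. Throughout, $h_j$ denotes $\varphi_j(\sum_iw_{ji}G_i)$, computed from the current functions. As long as some unit $j$ and small set $K$ satisfy

$$G_j(K)=0\quad\text{and}\quad\mathrm P\big(G_j(K\cup Y)=h_j(K\cup Y)=0\big)<\eta,$$

set $G_j(z)=1$ for all $z\supseteq K$. The process ends after at most $N(M+1)^a$ steps. All values are 0 or 1, so at the end each $G_j$ is simple and stable and covers $h_j$.

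Call a step *faulty* for $Y$ if $K\subseteq Y$ and $G_j(Y)=h_j(Y)=0$ just before it. Each step is faulty with probability less than $\eta$, so with probability at least $\frac12$ none is. In that event the inequalities $G_j(Y)\le g_j(Y)$ are preserved at every step. Indeed, a step that raises $G_j(Y)$ has

$$1=h_j(Y)\le\varphi_j\Big(\sum_iw_{ji}g_i(Y)\Big)=g_j(Y).$$

This proves (a).

By lemma 3, all but $N\kappa^{2a}$ episodes satisfy $h_j(x_\mu)\le G_j(x_\mu)$ for every $j$. On such a cue, if all activities are at most $G_j(x_\mu)$ at one time step, they are at most $h_j(x_\mu)\le G_j(x_\mu)$ at the next. The activities start at 0, which proves (b). $\square$

### A.4 Proof of lemma 6

Encode $F_j$ in $\lambda=\theta\lceil\log_2(N+M+1)\rceil$ bits. A unit has at most $(N+M+1)^\theta$ possible lists, and the event that it reads a given list is a conjunction of some of its inputs and their negations. Its activity and each bit of its list are disjunctions of such events. Each bit of $F_j$ therefore has a circuit of depth at most $2T$ whose size has logarithm $O(\theta\ln(N+M))$.

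Generate $Y$ in three stages, independently for each feature:

1. Set the feature to 0 with probability $1-2\delta$.
2. If it is still unset, leave it free with probability $q$, and otherwise give it a uniformly random value.
3. If it is free, give it a uniformly random value.

The resulting density is $\delta$. Choose $q=2^{-(2a+1)}(C_1\theta\ln(N+M))^{-2T}$ with $C_1$ sufficiently large. By appendix A.1, after stage 2 the decision-tree depth $d_i$ of the $i$th bit satisfies $\mathrm P(d_i\ge h)\le2^{-(2a+1)h}$. Hence $\mathrm E(2^{kd_i})\le2$ for $k\le2a$.

Let $W$ be the number of free features on which $F_j$ depends after stage 2. Then $W\le\sum_i2^{d_i}$, and by convexity $\mathrm E(W^k)\le2\lambda^k$.

Whether $J$ is essential at $Y$ depends only on the features outside $J$. It is thus independent of the event that all of $J$ is free, which has probability $(2\delta q)^{|J|}$. If both events occur, $J$ is a subset of those $W$ features, which have at most $W^k$ nonempty subsets of size at most $k$. Therefore

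$$(2\delta q)^k\sum_{1\le|J|\le k}\mathrm P(J\text{ is essential at }Y)\le\mathrm E(W^k)\le2\lambda^k.$$

The sum is at most $(\lambda/(\delta q))^k\le\kappa^k$. $\square$

### A.5 Evaluating a network on a batch of cues

Fix $\zeta>0$ and take $r$ from appendix A.1. Applying the bilinear algorithm recursively, an $m\times m$ matrix can be multiplied by an $m\times X$ matrix in $O(Xm^{1+\zeta})$ arithmetic operations whenever $X\ge m^r$. After denominators are cleared, the integers involved are only $O(\log m)$ bits longer than products of the entries.

Consider a general network with $m$ units, input units included, and a batch of $X\ge m^r$ cues. Evaluate the first half of the units recursively on the whole batch. Compute their contributions to the second half with one matrix product, and then evaluate the second half recursively. The number of operations is

$$\sum_{i\ge0}2^i\cdot O\big(X(m/2^i)^{1+\zeta}\big)=O(Xm^{1+\zeta}),$$

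together with $Xm$ evaluations of activation functions. With subpolynomial precision and $m\le p$, each operation or evaluation takes $p^{o(1)}$ Boolean gates. Taking $\zeta=\epsilon/2$ and $m=O(p^{1-\epsilon})$ gives the cost per cue used in theorem 4.
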